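# ON STEP-SIZE RULES THAT ADAPT TO UNKNOWN GROWTH IN STOCHASTIC QUASIGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a step-size rule for the recursion $X_{n+1}=X_n-a_nY_n$ which observes only at the current iterate and uses no constants of the problem; $a_n$ may depend on $Y_n$. The iterates converge almost surely if the mean observation points away from the solution, uniformly outside each ball around it, and the second moments grow at most polynomially. The first condition holds for every convex function on $\mathbb R^k$ with a unique minimum point. Under growth of unknown order $p>1$ the error is almost surely $O((\kappa_n/n)^{1/(2p-2)})$ with $\kappa_n=\ln n\,(\ln\ln n)^2$, and for $p=1$ it decays exponentially. In infinite dimension no rule of this kind achieves $\kappa_n=o(\ln n)$ for all $p$. A second rule, which also observes at trial points, achieves $\kappa_n=\ln\ln n$, the best order that any method can guarantee.

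## 1. INTRODUCTION AND HISTORY OF THE PROBLEM

Let $h$ be a function on $\mathbb R^k$, or on a separable real Hilbert space, whose minimum point $x_0$ is to be found from noisy subgradients. We ask how fast the recursion

$$X_{n+1}=X_n-a_nY_n,\qquad a_n\ge 0, \tag{1}$$

can be made to converge when the shape of $h$ is unknown.

We assume that an observation $Y$ made at a point $x$ satisfies, conditionally on the past,

$$\langle EY,\,x-x_0\rangle\ \ge\ \psi(\|x-x_0\|)\,\|x-x_0\|\qquad(x\ne x_0), \tag{2}$$

$$E\|Y\|^2\le \Gamma(\|x-x_0\|)^2,\qquad \Gamma(t)=G(1+t)^q. \tag{3}$$

Here $\psi:(0,\infty)\to(0,1]$ is nondecreasing, $G\ge1$ and $q\ge0$. None of them is known.

Convexity is not required. If $h$ is convex on $\mathbb R^k$, its minimum point is unique and $EY\in\partial h(x)$, then (2) holds with $\psi(r)$ the smaller of $1$ and $\min_{\|x-x_0\|=r}(h(x)-h(x_0))/r$. We speak of *growth of order* $p\ge1$ if (2) holds with $\psi(r)=\mu\min(r,1)^{p-1}$. The case $p=1$ is that of a sharp minimum.

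The recursion goes back to Robbins and Monro (1951). Kesten (1958) let sign changes of the observations control $a_n$, and Delyon and Juditsky (1993) treated the multivariate version. Pflug (1983) proposed to halve the step size by comparing the inner products of successive observations with a threshold estimated at trial points. His Theorem 4.3 states almost sure convergence, without a rate, for positive definite quadratic $h$ and constant covariance. This is a special case of (2) and (3), with $p=2$ and $q=1$.

Pesme, Dieuleveut and Flammarion (2020) showed that the sign of the averaged inner products is unreliable even for quadratic $h$. They suggested monitoring the distance travelled instead. Without smoothness a further difficulty arises.

**1.1 Example.** Let $h(s,t)=|s|+|t|/2$, with exact gradients. Halve the step size whenever two successive gradients have a nonpositive inner product, and start at $(2a_1/3,\,2a_1)$. Then $s_n$ alternates in sign, $|s_n|=2a_n/3$, and every inner product is $-3/4$. The iterates converge to $(0,a_1)$, not to $0$. The oscillation in one coordinate conceals the slope in the other.

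Faster or more general rates have been obtained under other restrictions.

(i) Averaging (Polyak and Juditsky, 1992) is asymptotically efficient when the Hessian at $x_0$ is nonsingular.

(ii) Geometric step decay converges exponentially on sharp problems when it is tuned to their constants (Davis, Drusvyatskiy and Charisopoulos, 2019).

(iii) Juditsky and Nesterov (2014) adapt to unknown uniform convexity, up to a logarithm, by restarting and averaging. They use the horizon and bounds on the gradients and the initial distance. Carmon and Hinder (2022) adapt to unknown strong convexity with an iterated-logarithmic loss, by trying several step sizes.

(iv) In one dimension, Zhu et al. (2016) adapt to the local shape of a convex function by bisection, up to logarithms. They name sharp minima, the logarithms and higher dimensions as further problems. Also in one dimension, and for sub-Gaussian errors with a known bound, Yu, Banerjee and Ritov (2026) obtain the error $(\ln^3n/n)^{1/(2p-2)}$ for $p>1$ and roughly $\exp(-\sqrt n)$ for $p=1$.

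In Section 4 we give two rules for (1) which converge almost surely under (2) and (3) alone. For $p=1$ both have error at most $2^{-c\mu^2n}$ eventually, which is optimal apart from the constant $c$ (Example 2.1). For $p>1$ the error of the iterates themselves is almost surely $O((\kappa_n/n)^{1/(2p-2)})$, where $n$ counts all observations and $\kappa_n$ is as follows.

| Observations | $\kappa_n$ attained | Cannot be guaranteed |
|---|---|---|
| at the iterates only | $\ln n\,(\ln\ln n)^2$ | $o(\ln n)$ for all $p$, in $\ell^2$ (Example 2.3) |
| also at trial points | $\ln\ln n$ | $o(\ln\ln n)$ for any $p$, even in $\mathbb R$ (Example 2.2) |

Thus trial points, which Pflug's rule already uses, provably improve the attainable rate in infinite dimension.

The theorem concerns new rules, not Pflug's own. It is asymptotic, and its constants are large. The first row leaves a gap of $(\ln\ln n)^2$, and we do not know whether its factor $\ln n$ is needed in a fixed finite dimension. Our steps are clipped, so $a_n$ depends on $Y_n$; for the limitations of predictable steps under finite variance see Ou, Paudice and Wang (2026).

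We begin with the examples that limit what can be achieved.

## 2. EXAMPLES

In the first two examples $k=1$, the errors $Y-h'(x)$ are independent standard normal, and $\hat x_n$ is the estimate of an arbitrary, possibly randomized, method after $n$ observations. In all three, $h$ is drawn at random. By Fubini's theorem each conclusion then holds almost surely for almost every fixed $h$.

**2.1 Example (Sharp minimum).** Let $h(x)=\mu|x-x_0|$, with $x_0$ uniform on $[0,1]$. The likelihood ratio of $n$ observations with respect to pure noise has second moment at most $e^{n\mu^2}$ under pure noise. The Cauchy–Schwarz inequality gives
$$P(|\hat x_n-x_0|\le\delta)\le(2\delta e^{n\mu^2})^{1/2}.$$
By the Borel–Cantelli lemma, $|\hat x_n-x_0|>e^{-2\mu^2n}$ for all large $n$.

**2.2 Example (The iterated logarithm).** The effect here is the one found by Farrell (1964) for sequential tests. Fix $p>1$. Let $I_0=[0,1]$, and let $I_j$ be the left or right closed third of $I_{j-1}$, according to independent fair bits $b_j$. Let $x_0$ be the common point of these intervals. Put
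$$h'(x)=3^{-j(p-1)}\operatorname{sgn}(x-x_0)\quad\text{on } I_j\setminus I_{j+1},$$
and $h'(x)=\operatorname{sgn}(x-x_0)$ elsewhere. Then $h$ is convex and has growth of order $p$.

Two such derivatives with the same $b_1,\dots,b_j$ differ by at most $\Delta_j=2\cdot3^{-j(p-1)}$. Let $n_j=\lfloor \ln j/(6\Delta_j^2)\rfloor$. Let $\mathcal H_j$ be generated by $b_1,\dots,b_j$, the randomization and the first $n_j$ observations. Given $b_1,\dots,b_j$ and the randomization, let $f_0,f_1$ be the densities of these observations for the two values of $b_{j+1}$. Then
$$\int f_0^3f_1^{-2}\le e^{3n_j\Delta_j^2}\le\sqrt j .$$
For two fixed functions this follows by integrating one observation at a time. It passes to mixtures because $x^3y^{-2}$ is jointly convex.

Hence $P(f_0>jf_1)\le j^{-3/2}$, and likewise with $f_0$ and $f_1$ interchanged. So for all large $j$ both values of $b_{j+1}$ have conditional probability at least $1/(j+1)$ given $\mathcal H_j$.

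Any point is at distance at least $3^{-j}/6$ from one of the two candidates for $I_{j+1}$. The event $\operatorname{dist}(\hat x_{n_j},I_{j+1})\ge3^{-j}/6$ lies in $\mathcal H_{j+1}$, so by Lévy's conditional Borel–Cantelli lemma it occurs infinitely often. Consequently
$$\limsup_n\ |\hat x_n-x_0|\,(n/\ln\ln n)^{1/(2p-2)}>0 .$$

**2.3 Example (No trial points).** *Let $0<\kappa_n=o(\ln n)$. Consider any rule for (1) in $\ell^2$ with $X_1=0$, where $Y_n$ is observed at $X_n$ and $a_n\ge0$ is a possibly randomized function of $Y_1,\dots,Y_n$. For almost every $p\in[3/2,2]$ there are a convex Lipschitz function with growth of order $p$ and unbiased subgradient estimates with $E\|Y\|^2\le4$ such that, almost surely,*
$$\sup_n\ \|X_n-x_0\|\,(n/\kappa_n)^{1/(2p-2)}=\infty. \tag{4}$$

The construction forces the rule to guess the size of each coordinate of $x_0$, in few moves and without overshooting.

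*Construction.* We may take $\kappa_n$ nondecreasing and at least $1$. For integers $s_j$ put
$$\varepsilon_j=2^{-s_j},\qquad \pi_j=2^j\varepsilon_j^2,\qquad J_j=\lceil 64j^22^j\kappa_{8^{s_j}}\rceil,\qquad n_j=J_j/\pi_j .$$
Starting from $s_0=1$, choose $s_j$ to be a multiple of $s_{j-1}$ so large that
$$J_js_{j-1}/s_j\le2^{-j},\qquad \pi_j8^{s_{j-1}}\le2^{-j}.$$
This is possible because $\kappa_n=o(\ln n)$, and it gives $n_j\le8^{s_j}$.

Let $\gamma$ be uniform on $[1,2]$ and $p=1+1/\gamma$. Put $\theta_j=2^{-\lceil\gamma s_j\rceil}$, $x_0=(\theta_j)_{j\ge1}$, $S=\prod_j[0,2\theta_j]$ and
$$h(x)=\sum_j\varepsilon_j|x^{(j)}-\theta_j|+\operatorname{dist}(x,S).$$
Let $y$ be the projection of $x$ on $S$. Since $\varepsilon_j\ge\theta_j^{p-1}$ and $p\le2$, we have for $\|x-x_0\|\le1$
$$h(x)\ge\sum_j|y^{(j)}-\theta_j|^p+\|x-y\|\ge\|y-x_0\|^p+\|x-y\|^p\ge\tfrac12\|x-x_0\|^p .$$
By convexity, $h$ has growth of order $p$.

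The observation at $x$ is the sum of two vectors. The first is $(x-y)/\|x-y\|$, read as $0$ on $S$. The second has coordinates $\xi_j\,\varepsilon_j\pi_j^{-1}\operatorname{sgn}(x^{(j)}-\theta_j)$, where the $\xi_j$ are fresh independent Bernoulli variables with means $\pi_j$. The mean is a subgradient, and the second moment is at most $4$. We call the event $\xi_j=1$ a *signal* in coordinate $j$.

*Proof of (4).* Let $E_j$ be the event that $\|X_n-x_0\|\le\theta_jn_j/(4n)$ for all $n\le n_j$. For such $n$,
$$j\Big(\frac{\kappa_n}{n}\Big)^{\gamma/2}\le j\Big(\frac{\varepsilon_j^2}{64j^2}\Big)^{\gamma/2}\frac{n_j}{n}\le\frac{\theta_jn_j}{4n}.$$
If the supremum in (4) is finite, $E_j$ therefore occurs for all large $j$. It suffices to show that $P(E_j)\to0$.

Except with probability $2^{-j}$, no coordinate beyond $j$ has a signal up to time $n_j$, and all these coordinates remain $0$. Assume this, and assume $E_j$. Define a reference process by using the same rule and the same random variables, but with $\theta_i=+\infty$ for $i\ge j$ in the formula for the observations. Let $y_t$ be its $j$th coordinate at time $t+1$.

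The $j$th coordinate of $X_n$ reaches $3\theta_j/4$ by time $n_j$. Up to and including the first time it does so, $X_n$ equals the reference process, and this coordinate moves only at its signals, and only upwards. Hence there is a signal time $t<n_j$ with
$$\tfrac34\theta_j\le y_t\le\tfrac54\,\theta_j\,n_j/t .$$
For given $t$ and $y_t$, at most $2+\log_2(n_j/t)$ powers of two satisfy this condition on $\theta_j$.

Given $\theta_1,\dots,\theta_{j-1}$, the signals and the randomization, the reference process is fixed, while $\theta_j$ is uniform on $s_j/s_{j-1}$ powers of two. Therefore
$$P(E_j)\le2^{-j}+\frac{s_{j-1}}{s_j}\,\pi_j\sum_{t\le n_j}\Big(2+\log_2\frac{n_j}t\Big)\le2^{-j}+\frac{4J_js_{j-1}}{s_j}\le5\cdot2^{-j}.\qquad\blacksquare$$

## 3. RUNS OF BOUNDED RADIUS

From now on we assume (2) and (3) and take $x_0=0$. Probabilities in this section are conditional on the history before the procedure in question.

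A *run* has a radius $R>0$, a length $T\in\mathbb N$ and a parameter $\lambda\ge1$. Put
$$\eta=\sqrt{\lambda/T},\qquad b=R/(256\lambda).$$
The run applies (1) with
$$a_n=b\,\min(\eta,\,1/\|Y_n\|).$$
It stops as soon as it is at distance at least $R$ from its starting point, and is then said to *exit*. Otherwise it stops after $T$ steps and is said to *stay*. A run never moves farther than $2R$.

The exit test compares $\|\sum a_nY_n\|^2$ with $R^2$. It thus involves the inner products of all pairs of observations in the run, not only of successive ones.

Let $A=e^{21}$. We call $\rho>0$ *admissible* for $\eta$ if
$$\psi(\rho/64)\ge A\,\Gamma(2\rho)^6\,\eta .$$
If a run starts at a point of norm $d$, its *size* is $\rho=\max(d,R)$. The run is *regular* if

(a) all its points have norm at most $\max(d,R/64)+R/64$, and

(b) in case it stays, its last point has norm at most $3R/64$.

It follows that

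$$\text{a regular run stays if } d\le R/4,\text{ and exits if } d\ge2R. \tag{5}$$

A run is *faulty* if its size is admissible but it is not regular.

**3.1 Lemma.** *A run is faulty with probability at most $e^{-9\lambda}$.*

The proof combines clipping (see Gorbunov, Danilova and Gasnikov, 2020) with the exponential drift method of Hajek (1982). Law, Walton and Yang (2022) apply that method to sharp problems.

*Proof.* Let $\rho$ be admissible. Put
$$r=\max(\rho/64,\ d-2R),\qquad g=\Gamma(2\rho),\qquad \nu=10+2\ln g,\qquad W=\nu^2e^\nu g^2 .$$
Then $r\ge b$, $\max(d,r)=\max(d,R/64)$ and $W\le e^{20}g^6=e^{3\nu-10}$. Every observation of the run has second moment at most $g^2$.

A step equals $-b\eta\hat Y$, where $\|\hat Y\|\le\min(\|Y\|,1/\eta)$ and $\|Y-\hat Y\|\le\eta\|Y\|^2$. Let $d_t$ be the norm after $t$ steps, $z_t=\nu(d_t-r)/b$ and $w=z_{t+1}-z_t$. Conditionally on the first $t$ steps,
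$$|w|\le\nu,\qquad Ew^2\le\nu^2\eta^2g^2 .$$
If $z_t>0$, we use (2) and the inequality $\|x-y\|\le\|x\|-\langle x,y\rangle/\|x\|+\|y\|^2/(2\|x\|)$ to get
$$Ew\le-\nu\eta\,(\psi(r)-2\eta g^2)\le-\eta^2(W+512\nu).$$

Let $\phi(z)=e^{z^+}-1-z^+$. Then $\phi'\ge\phi\ge0$, both vanish for $z\le0$, and Taylor's formula gives
$$\phi(z+w)\le\phi(z)+\phi'(z)w+(1+\phi'(z))e^\nu w^2 .$$
Thus, as long as the run continues,
$$E\phi(z_{t+1})\le e^{-512\nu\eta^2}\phi(z_t)+W\eta^2. \tag{6}$$

Let $y=4\nu\lambda$, which corresponds to the distance $R/64$. Note that $\phi(z)\ge e^z/2$ for $z\ge2$. By (6), the process $\phi(z_t)+(T-t)W\eta^2$, stopped with the run, is a nonnegative supermartingale. Its initial value is at most $e^{z_0^+}(1+W\lambda)$. Property (a) fails only if some $z_t$ exceeds $z_0^++y$. By the maximal inequality this has probability at most $2(1+W\lambda)e^{-y}$.

Since $z_0\le512\nu\lambda$, iteration of (6) gives $E[\phi(z_T);\text{ the run stays}]\le1+W\lambda$. So, with the same bound on the exceptional probability, a run that stays has $d_T\le r+R/64$. It also has $d<d_T+R$. These two inequalities exclude $r=d-2R$. Hence $r=\rho/64$ and $\rho\le2R$, which gives (b).

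The two exceptional probabilities add up to at most $8\lambda e^{3\nu-10}e^{-4\nu\lambda}\le e^{-9\lambda}$. $\blacksquare$

We combine runs in three ways.

A *sweep* is a finite succession of runs with radii $R,R/2,R/4,\dots$. It moves at most $4R$. Suppose that it starts at norm at most $R/4$ and that its first $j\ge0$ runs are regular. By (5), (b) and induction,

$$\text{the norm is at most }2^{-j}R/4\text{ after these runs, and at most }5\cdot2^{-j}R\text{ at the end.} \tag{7}$$

The observation that the later runs can do little harm underlies the scheme of Juditsky and Nesterov (2014).

A *walk* with parameters $R,M,T,Q$, where $Q\ge1$, consists of $M$ successive runs of length $T$ with $\lambda=1$. The first radius is $R$. The radius is doubled after an exit and halved otherwise, and the walk is abandoned if the radius exceeds $QR$. A walk moves at most $2MQR$. Two-sided multiplicative rules were studied by Plakhov and Cruz (2005). The potential used below resembles those used for evolution strategies (Akimoto, Auger and Glasmachers, 2018).

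**3.2 Lemma.** *Let a walk start at norm at most $R$, and let all $\rho\in[2^{-M}R,\,3MQR]$ be admissible for $T^{-1/2}$. With probability at least $1-64/Q$ it ends at norm at most $QR(3/4)^M$.*

*Proof.* Every run of the walk has admissible size. For the current norm $d$ and radius $R'$ let $\Psi=\max(R'/64,\ d^2/R')$. Initially $\Psi\le R$.

If a regular run exits, then $d>R'/4$ and the new norm is at most $17d/16$, so $\Psi$ is multiplied by at most $0.57$. If a regular run stays, the new value is $R'/128\le\Psi/2$. After any run the new value is at most $2(d+2R')^2/R'\le1028\Psi$.

Since $0.57+1028e^{-9}<3/4$, the sequence $(4/3)^i\Psi_i$, stopped with the walk, is a supermartingale. With probability at least $1-64/Q$ it never exceeds $QR/64$. The inequalities $R'\le64\Psi$ and $d\le8\Psi$ then show that the walk is not abandoned and ends as claimed. $\blacksquare$

A *search* over $[R_-,R_+]$ uses trial runs, which all start at the current iterate and whose end points are discarded. Let
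$$L=\log_2(R_+/R_-)\ge3,\qquad B=2\lceil6\ln L\rceil+1 .$$
Begin with the uniform density on $[\log_2R_-,\log_2R_+]$ and repeat the following $B$ times. Take the median $u$ of the density and make a trial run of radius $2^u$ and length $T$, with $\lambda=1$. If it stays, multiply the density by $3/2$ to the left of $u$ and by $1/2$ to the right. If it exits, do the reverse. The result $\hat R$ is the median of the $B$ radii used.

This update is that of Horstein (1963). Bisection of the logarithm of a step size is used by Carmon and Hinder (2022).

**3.3 Lemma.** *Let the iterate have norm $d$. With probability at least $1-L^{-2}$ the following holds for every $r>0$ such that all $\rho\in[r,\max(d,R_+)]$ are admissible for $T^{-1/2}$:*
$$\hat R\le2\max(4d,r,R_-),\qquad\text{and}\qquad \hat R\ge\min(d/4,\,R_+/2)\ \text{ if } d\ge r .$$

*Proof.* Let $F$ be the number of faulty runs. Lemma 3.1 gives $Ee^{8F}\le(1+e^{-1})^B$, so $P(F>B/16)\le e^{-B/6}\le L^{-2}$. Assume $F\le B/16$.

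Let $s=\log_2\max(4d,r,R_-)$. We may suppose $s+1<\log_2R_+$. By (5), a run with $u\ge s$ stays unless it is faulty. Consider the ratio of the mass of $(s+1,\infty)$ to that of $[s,s+1]$, which is initially at most $L$.

- A faulty run multiplies it by at most $3$, and no other run increases it.
- A non-faulty run with $u>s+1$ multiplies it by at most $2/3$. Indeed, the denominator is multiplied by $3/2$, while the numerator $P$ becomes $3P/2-1/2\le P$.
- Before any run with $u>s+1$, the ratio is at least $1$.

If there are $M\ge1$ runs with $u>s+1$, it follows that $1\le L\,3^F(2/3)^{M-1-F}$. Since $B\ge15$,
$$M\le1+\frac{\ln L+F\ln4.5}{\ln1.5}\le0.8+0.44B<B/2 .$$
This proves the first inequality.

If $d\ge r$, every non-faulty run of radius at most $\min(d/2,R_+)$ exits. The mirror image of the argument gives the second inequality. $\blacksquare$

## 4. TWO STOCHASTIC STEP-SIZE RULES

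Both rules work in stages $m=3,4,\dots$. In stage $m$ put
$$N=2^m,\qquad U=U_m=\lceil m\ln m\rceil .$$
A *standard run* has $T=\lceil N/U\rceil$ and $\lambda=\ln m$.

Very small distances are handled by the following *fine phase*. Let $u$ go through the numbers $2^jU\le N$, $j=0,1,\dots$, in decreasing order, and make a standard run of radius $2^{-u}$ for each. If all these runs exit, the phase ends. Otherwise stop at the first $u$ whose run stays, and make a walk with
$$R=2^{-u},\qquad M=32u,\qquad T=\lceil N/M\rceil,\qquad Q=N .$$
We then say that the phase *settles at* $u$. In that case it moves at most $2^{2m+7-u}$. In every case it moves at most
$$\delta_m=2^{2m+7-U}.$$

The first rule observes only at the iterates. Let $\bar R_m=2^{9\sqrt m}$ if $m$ is a square, and $\bar R_m=1$ otherwise.

**4.1 Algorithm**

Step 1. Choose $X_1$ and set $m:=3$.

Step 2. Perform the fine phase. If it settles, go to Step 5.

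Step 3. Make standard runs with radii $2^{1-U},2^{2-U},\dots,\bar R_m$ until one stays, and let $R$ be its radius. If none stays, go to Step 5.

Step 4. Make a sweep of standard runs with radii $R/2,R/4,\dots,2^{-3U}$.

Step 5. Set $m:=m+1$ and go to Step 2.

The second rule replaces the cautious ascent of Step 3 by a search. Each trial observation is counted as a step of (1) with $a_n=0$.

**4.2 Algorithm**

Step 1. Choose $X_1$ and set $m:=3$.

Step 2. Find $\hat R$ by a search with $R_-=2^{-3U}$, $R_+=2^{\sqrt m}$ and $T=\lceil N/B\rceil$.

Step 3. If $2R_-<\hat R<R_+/2$, make a sweep of $2U$ runs with first radius $16\hat R$. Its $i$th run has $T=\lceil N/i^2\rceil$ and $\lambda=\ln m$.

Step 4. Perform the fine phase, set $m:=m+1$ and go to Step 2.

To state the rates, put
$$\omega(\eta)=\inf\{r>0:\psi(r)\ge\eta\},\qquad v(t)=\sup\{v\ge0: v\le t\,\psi(2^{-v})^2\}.$$
Note that $\omega(0+)=0$. A *doubling majorant* is a positive nondecreasing function $\bar\omega$ such that $\bar\omega\ge\omega$ near $0$, $\bar\omega(0+)=0$, and $\bar\omega(2\eta)\le K\bar\omega(\eta)$ for some constant $K$.

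**4.3 Theorem.** *Assume (2) and (3). There are constants $C,c>0$, depending only on $G$ and $q$, such that for every $X_1$ the following statements hold almost surely.*

*(i) Under either algorithm, $X_n\to x_0$.*

*(ii) Under Algorithm 4.1, for all large $n$,*
$$\|X_n-x_0\|\le C\,\omega\Big(C\sqrt{\tfrac{\ln n}{n}}\;\ln\ln n\Big)+n^{-(\ln\ln n)/2}.$$

*(iii) Under Algorithm 4.2, for any doubling majorant $\bar\omega$,*
$$\|X_n-x_0\|=O\Big(\bar\omega\Big(\sqrt{\tfrac{\ln\ln n}{n}}\Big)\Big).$$

*(iv) If $v(n)\ge(\ln n)^3$ for all large $n$, then under either algorithm $\|X_n-x_0\|\le2^{-c\,v(n)}$ for all large $n$.*

For growth of order $p>1$ we have $\omega(\eta)=(\eta/\mu)^{1/(p-1)}$ near $0$, and for $p=1$ we have $v(n)=\mu^2n$. This gives the rates stated in Section 1. Part (iv) also covers intermediate shapes: if $\psi(r)$ is of order $(\ln(1/r))^{-s}$ with $s>0$, then $v(n)$ is of order $n^{1/(1+2s)}$.

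*Proof.* Let $d_m$ be the norm at the start of stage $m$. This stage uses $O(2^m)$ observations, so

$$n\le C_02^m\quad\text{for every index } n \text{ in stage } m, \tag{8}$$

with an absolute constant $C_0$.

Put $A_1=A\Gamma(2)^6$. Every $\rho\le1$ with $\rho>64\,\omega(A_1\eta)$ is admissible for $\eta$.

Apart from the fine phase, a stage moves at most $6\bar R_m$ in Algorithm 4.1 and at most $32\cdot2^{\sqrt m}$ in Algorithm 4.2. Moreover $\sum\delta_m<\infty$. Hence, for large $m$, every run outside the walk has
$$\rho\le2^{10\sqrt m},\qquad \eta^2\le4U^2\ln m/2^m. \tag{9}$$
Since $\Gamma$ grows polynomially, all $\rho\in[1,2^{10\sqrt m}]$ are admissible for such $\eta$ when $m$ is large.

A stage contains $O(m\ln m)$ runs with $\lambda=\ln m$, each faulty with probability at most $m^{-9}$. The exceptional probabilities in Lemmas 3.2 and 3.3 are at most $2^{6-m}$ and $m^{-2}$. By the Borel–Cantelli lemma, almost surely and for all large $m$, the conclusions of these two lemmas hold whenever their hypotheses do, and

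$$\text{every run with }\lambda=\ln m\text{ and size }\rho>64\,\omega(A_1\eta)\text{ is regular.} \tag{10}$$

We fix such an outcome and take $m$ large throughout.

*Proof of (ii).* Put
$$r_m=64\,\omega\big(A_1\sqrt{U\ln m/N}\big)+\delta_m,\qquad e_m=\max(d_m,r_m).$$
Then $r_m\to0$, and standard runs of size at least $r_m$ are regular. We claim:

$$\text{if }64e_m\le\bar R_m,\text{ all norms in stage } m \text{ are at most }386e_m,\text{ and } d_{m+1}\le5r_m. \tag{11}$$

Suppose first that the fine phase settles. The standard run that stays has radius at most $2^{-U}\le r_m/2$, so by (5) it starts at norm less than $r_m$. All norms in the stage are then at most $r_m+2\delta_m\le3r_m$.

Otherwise Step 3 starts at norm at most $2e_m$. Its runs of radius less than $r_m$ move at most $4r_m$ in total. By (a), a run of radius $R'\ge r_m$ increases the norm by at most $R'/32$. The run of any radius $R'$ therefore starts at norm at most $6e_m+R'/32$. If $R'\ge32e_m$, this is less than $R'/4$ and the run stays. Thus Step 3 ends with a run that stays, of radius $R\le64e_m$. All norms in the stage are at most $2e_m+6R\le386e_m$.

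If this last run has size less than $r_m$, then $d_{m+1}\le r_m+4R\le5r_m$. If not, it is regular and ends at norm at most $3R/64\le R/8$. We then apply (7) to the sweep, with $j$ the number of its radii that are at least $r_m$. Since $2^{-3U}<r_m$, we again obtain $d_{m+1}\le5r_m$. This proves (11).

For a large square $m$, the bounds on the movement give $d_m\le O(m)+6\bar R_m/511\le\bar R_m/64$. So (11) applies to this stage and, by induction, to every later one. Eventually all norms in stage $m$ are at most $386\max(5r_{m-1},r_m)$. With (8) this yields (ii).

*Proof of (iii).* Let $\epsilon_m=\sqrt{\ln m/2^m}$ and $w_m=\bar\omega(\epsilon_m)$. Then $w_m\le Kw_{m+1}$, and consequently $\delta_m=o(w_m)$.

Fix $I$ with $640\cdot2^{-I}\le1/(2K)$. The trial runs and the first $I$ runs of the sweep have $\eta=O(\epsilon_m)$. By the doubling property there is a constant $C_1$ such that $r=C_1w_m$ exceeds $\delta_m$, and exceeds $64\,\omega(A_1\eta)$ for all these runs. Lemma 3.3 gives $\hat R\le8\max(d_m,r)$. Hence all norms in stage $m$ are at most $514\max(d_m,r)$.

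Suppose that $d_m>r$ and $\hat R<R_+/2$. Then $\hat R\ge d_m/4>2R_-$. The sweep is therefore made, and its first radius lies in $[4d_m,128d_m]$. By (7) and (10) it ends at norm at most $5\max(r,\,128\cdot2^{-I}d_m)$. Whether or not $d_m>r$, we conclude that
$$d_{m+1}\le514r+d_m/(2K)\qquad\text{if }\hat R<R_+/2. \tag{12}$$

If $\hat R\ge R_+/2$, then $d_{m+1}\le d_m+\delta_m$. In all cases $d_{m+1}\le\max(d_m,1)+\delta_m$, so $d_m$ is bounded. Since $R_+\to\infty$, eventually $\hat R<R_+/2$. Then (12) gives
$$\frac{d_{m+1}}{w_{m+1}}\le514KC_1+\frac12\,\frac{d_m}{w_m}.$$
Thus all norms in stage $m$ are $O(w_m)$. By (8) and the doubling property this is (iii).

*Proof of (i).* For Algorithm 4.1 use (ii). For Algorithm 4.2 use (iii) with
$$\bar\omega(\eta)=\inf_{0<r\le1}\big(r+\eta/\psi(r)\big).$$
This function is positive, nondecreasing, tends to $0$ at $0$, and is doubling with $K=2$. For $\eta\le\psi(1)$ it majorizes $\omega$, because each $r$ satisfies either $r\ge\omega(\eta)$ or $\eta/\psi(r)>1\ge\omega(\eta)$.

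*Proof of (iv).* By its definition, $v$ is nondecreasing, $v(t)\le t$, and $v(st)\le s\,v(t)$ for $s\ge1$. Put $v_m=v(2^m)$, and now let $r_m=2^{7-v_m/2}$. Since $\psi(2^{-v_m/2})^2\ge v_m/(2N)$,

$$r_m>64\,\omega(A_1\eta)\qquad\text{whenever }\eta^2\le v_m/(2A_1^2N). \tag{13}$$

By (9) and the hypothesis on $v$, this covers every run outside the walk.

Call $-\log_2\|x\|$ the *depth* of $x$, and let $c_0=1/(100A_1^2)$. Consider a fine phase starting at depth $D$, and put $D'=\min(D,v_m/2)$.

**(A)** *If $D\le c_0v_m$ and the phase settles at $u$, it ends at depth at least $13u$.*

A standard run of the phase with radius $2^{-u'}$, where $u'\ge D+2$, starts at norm at least
$$2^{-D}-4\cdot2^{-2u'}\ge2^{-D-1}\ge\max(2^{1-u'},r_m).$$
It is therefore regular and exits. Hence $u<D+2$. The run that stays is thus regular, and the walk starts at norm at most $2^{-u}$.

For the walk we have $\eta^2\le32u/N$, which satisfies the condition in (13). Also $2^{-M}R=2^{-33u}\ge r_m$ and $3MQR\le1$. By Lemma 3.2 the final norm is at most $2^{m-u}(3/4)^{32u}\le2^{-13u}$.

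**(B)** *If $D\ge2U$, the phase settles at some $u\ge D'/3$, and all its points have depth at least $D'/4$.*

The list of values of $u$ contains some $u'\in[D'/3,\,D'-7]$. If this value is reached, its run has radius $2^{-u'}\ge r_m$ and starts at norm at most $2^{-D}+4\cdot2^{-2u'}\le2^{-u'}/4$. So it stays. All norms in the phase are then at most $2^{-D}+2^{2m+7-D'/3}\le2^{-D'/4}$.

By (A) and (B), a fine phase starting at depth $D\ge2U$ settles and ends at depth at least
$$\min(4D,\ c_0v_m/4)\ \ge\ 8U. \tag{14}$$

We next show that eventually every stage starts at depth at least $2U$ and moves the iterate only in its fine phase.

In Algorithm 4.1, suppose a stage starts at depth less than $2U$. If the fine phase settles, (A) gives final depth at least $13U$. If it does not, Step 3 ends with a run that stays, as shown for (ii). All runs of Steps 3 and 4 are regular, since their radii are at least $2^{-3U}\ge r_m$. By (7) the final depth is at least $3U_m\ge2U_{m+1}$. From the next stage on, (14) applies inductively.

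In Algorithm 4.2 we have $d_m\to0$. Lemma 3.3 gives $\hat R\le2\max(4d_m,2^{-3U})$, and $\hat R\ge d_m/4$ if $d_m\ge r_m$.

- If there is no sweep, then $\hat R\le2^{1-3U}$, and so $d_m\le2^{-2U}$.
- If there is a sweep, then $4d_m>2^{-3U}$. Its first radius lies in $[4d_m,1]$, and all its radii are at least $2^{-5U}\ge r_m$. By (7) it ends at norm at most $2^{-2U}$.

In both cases (14) applies to the fine phase. The next stage starts at depth at least $8U_m$ and therefore has no sweep.

Finally, let $y_m=-\log_2d_m/v_m$. By (14) and $v_{m+1}\le2v_m$, for all large $m$ we have $y_m>0$ and
$$y_{m+1}\ge\min(2y_m,\ c_0/8).$$
Hence $y_m\ge c_0/8$ eventually. By (B), all iterates of stage $m$ then have depth at least $c_0v_m/32$. Since (8) gives $v(n)\le C_0v_m$, statement (iv) follows with $c=c_0/(32C_0)$. $\blacksquare$

## REFERENCES

Akimoto, Y., A. Auger and T. Glasmachers (2018). Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. Proc. GECCO.

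Carmon, Y. and O. Hinder (2022). Making SGD parameter-free. Proc. COLT; arXiv:2205.02160.

Davis, D., D. Drusvyatskiy and V. Charisopoulos (2019). Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547.

Delyon, B. and A. Juditsky (1993). Accelerated stochastic approximation. SIAM J. Optim. 3, 868–881.

Farrell, R.H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist. 35, 36–72.

Gorbunov, E., M. Danilova and A. Gasnikov (2020). Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. Proc. NeurIPS.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14, 502–525.

Horstein, M. (1963). Sequential transmission using noiseless feedback. IEEE Trans. Inform. Theory 9, 136–143.

Juditsky, A. and Yu. Nesterov (2014). Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. Stochastic Systems 4, 44–80.

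Kesten, H. (1958). Accelerated stochastic approximation. Ann. Math. Statist. 29, 41–59.

Law, K., N. Walton and S. Yang (2022). Exponential concentration in stochastic approximation. arXiv:2208.07243.

Ou, W., A. Paudice and X. Wang (2026). Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151.

Pesme, S., A. Dieuleveut and N. Flammarion (2020). On convergence-diagnostic based step sizes for stochastic gradient descent. Proc. ICML; arXiv:2007.00534.

Pflug, G.Ch. (1983). On the Determination of the Step Size in Stochastic Quasigradient Methods. CP-83-25, IIASA, Laxenburg.

Plakhov, A. and P. Cruz (2005). A stochastic approximation algorithm with multiplicative step size adaptation. arXiv:math/0503434.

Polyak, B.T. and A. Juditsky (1992). Acceleration of stochastic approximation by averaging. SIAM J. Control Optim. 30, 838–855.

Robbins, H. and S. Monro (1951). A stochastic approximation method. Ann. Math. Statist. 22, 400–407.

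Yu, Y., M. Banerjee and Y. Ritov (2026). The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591, version of November 2026.

Zhu, Y., S. Chatterjee, J. Duchi and J. Lafferty (2016). Local minimax complexity of stochastic convex optimization. Proc. NeurIPS; arXiv:1605.07596.
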